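# Exact and Efficient Causal Inference in Panel Data with Unknown Feedback and Exchangeable Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-way fixed effects model in which outcomes depend on the history of a continuous treatment through finitely many common coefficients. Treatment may respond in an unknown way to past outcomes and to the fixed effects. Units are independent, and each unit's shocks are i.i.d. over time, or only sequentially exchangeable, with an arbitrary unit-specific law. Using one auxiliary normal draw, we construct a statistic that is exactly standard normal for any numbers of units $N$ and periods $T$. It yields a confidence interval for the sample aggregate causal response with guaranteed finite-sample coverage. We derive the semiparametric efficiency bound and show that the interval attains it. This holds for i.i.d. units and fixed $T$, under moment and smoothness conditions, whenever the coefficients are identified and the information is nonsingular. Without identification, fourth moments and within-unit variation still give a valid confidence set that contracts at rate $N^{-1/4}$ to the surface of an ellipsoid. In general, neither the surface nor the rate can be improved.

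## 1 Introduction

Continuous treatments such as foreign aid, taxes and tariffs are rarely set in ignorance of earlier outcomes. Xiao and Wu (2025), building on Sobel (2012), give a potential outcome framework for this situation. Outcomes depend on the treatment history and on unit and time effects, and a sequentially conditional independence assumption (SCIA) permits feedback. Aggregate causal responses are then estimated by the generalized method of moments (GMM) of Arellano and Bond (1991). Wu, Sun and Xiao (2026) make the response nonparametric, and Bonhomme (2025) surveys the wider literature. The resulting inference is asymptotic. It deteriorates when treatment is persistent, because past doses then say little about dose changes (Blundell and Bond, 1998).

An SCIA describes the panel as a sequential experiment with an unknown protocol. Experiments admit exact, distribution-free tests. We ask whether such tests survive when the protocol is unknown and depends on unobserved fixed effects, and how much precision they cost.

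Existing exact methods do not settle this question. Randomization tests for sequential experiments need the assignment rule (Bojinov, Rambachan and Shephard, 2021; Nair and Janson, 2023). Recent exact tests for multi-way and fixed effects regressions hold the regressors fixed (Guo, Toulis and Wang, 2026; Halkiewicz, 2026), which feedback invalidates. Sign and rank tests for a single time series allow feedback, and handle one unknown intercept by bounds or differencing (Campbell and Dufour, 1997; Luger, 2003).

Efficiency bounds under feedback are known for conditional mean models (Chamberlain, 1992) and for parametric outcome distributions (Bonhomme, Dano and Graham, 2025). They come without finite-sample guarantees.

We work with independent units and a parametric response common to all units. We strengthen the usual mean restriction on the shocks to sequential exchangeability, which holds when each unit's shocks are i.i.d. over time. Within this model we obtain three results.

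First, we construct exactly normal statistics for every $N$ and $T$, every feedback rule and every shock distribution. They give confidence intervals for sample aggregate causal responses whose coverage needs no moment or rank condition.

Second, exactness costs nothing asymptotically. We find the efficiency bound for fixed $T$ and show that one data-driven interval attains it, although the time effects, the other coefficients, the shock distributions and the feedback rule are all unknown. Beyond i.i.d. sampling, moments and smoothness, we require only identification and nonsingular information. These can hold when every Arellano–Bond instrument is irrelevant. To our knowledge, no earlier procedure for panels with unknown feedback is both distribution-free in finite samples and efficient.

Third, we determine what remains when identification fails. Given fourth moments and within-unit variation, the coefficients can be located within order $N^{-1/4}$ of the surface of an ellipsoid, and this is sharp. For a scalar coefficient the surface has at most two points. The quadratic moments behind this result go back to Ahn and Schmidt (1995). Multiple roots and the $N^{-1/4}$ rate are known in the panel autoregression (Gørgens, Han and Xue, 2019; Bun and Kleibergen, 2022). Our statement is uniform over feedback rules.

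Several ingredients are borrowed. Comparing a draw with the draws still to come underlies forward deviations (Arellano and Bover, 1995) and card guessing with feedback (Diaconis and Graham, 1981). Spending a variance budget and combining stages recursively come from adaptive clinical trials (Fisher, 1998; Brannath, Posch and Bauer, 2002). Screening out nuisance values follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). The growing list of moments follows Newey (1988). Bonhomme, Dano and Graham (2025) also obtain their bounds by projecting onto feedback-robust moments.

Section 2 presents the model, Section 3 the procedure, and Section 4 its asymptotic theory. Section 5 gives two examples, Section 6 discusses scope, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model setup

### 2.1 Basic framework with a continuous treatment

There are $N\ge2$ units and $T\ge2$ periods. In period $t$ we observe a finite-dimensional vector $X_{it}$ and then an outcome $Y_{it}$. A bar denotes a history, as in $\bar X_{it}=(X_{i1},\dots,X_{it})$.

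The vector $X_{it}$ contains the dose $D_{it}$, any covariates, and a vector $M_{it}\in\mathbb R^p$ of known functions of the treatment history, covariates and earlier outcomes. Powers, lags and interactions are all allowed. Potential outcomes are $Y_{it}(\bar d_t)=\phi'M_{it}(\bar d_t)+V_t+Z_{it}$, so that
$$Y_{it}=\phi'M_{it}+V_t+Z_{it}.\tag{1}$$
The time effects $V_t$ are unknown constants. The term $Z_{it}$ combines the fixed effect and the shock, as in $Z_{it}=U_i+\varepsilon_{it}$.

We write $\phi_0$ for the true coefficient, $Y_i$ and $Z_i$ for the vectors in $\mathbb R^T$, and $M_i$ for the $T\times p$ matrix. The index $i$ is dropped for a generic unit.

### 2.2 Causal estimands

Let $Q_i\in\mathbb R^p$ be a known function of unit $i$'s regressors, with sample mean $\bar Q$. The target is
$$\theta_N=\bar Q'\phi_0 .$$
With $Q_i=T^{-1}\sum_t\partial M_{it}/\partial d_t$, this is the aggregate causal response of the sampled units, the sample version of the estimand $ACRW^*$ of Xiao and Wu (2025). When $Q_i$ is constant, as in a linear distributed lag model, the two versions coincide.

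### 2.3 Identifying assumptions

The leading case has an unobserved type $U_i$, of any dimension, such that
$$Z_{it}\mid U_i,\bar X_{it},\bar Z_{i,t-1}\ \sim\ F_{U_i},\qquad t=1,\dots,T.\tag{2}$$
Equivalently, the $Z_{it}$ are i.i.d. given the type, and the following SCIA holds:
$$X_{it}\perp (Z_{it},\dots,Z_{iT})\mid U_i,\bar X_{i,t-1},\bar Y_{i,t-1}.$$
The laws $F_u$ and the assignment rule are unrestricted. We call (1)–(2) the *FEC-IID model*, for fixed effects causal model with i.i.d. shocks. Our procedure uses only one consequence of it.

**Assumption 1.** Units are independent. For every $i$ and $t$, the vector $(Z_{it},\dots,Z_{iT})$ is exchangeable given $(\bar X_{it},\bar Z_{i,t-1})$.

We call the second part *sequential exchangeability*. It is related to the exchangeability condition of Honoré (1992) and to the time homogeneity conditions of Chernozhukov et al. (2013).

Let $A_t$ average a function over all permutations of its arguments $z_t,\dots,z_T$. For $t<T$, a *period-$t$ contrast* is a function
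$$g=(A_{t+1}-A_t)f,\qquad f=f(\bar x_t,z_1,\dots,z_T).$$
For example, $f=w(\bar x_t)z_t$ gives an instrument times a forward deviation.

**Lemma 1.** *A unit's law is sequentially exchangeable if and only if every bounded contrast has mean zero.*

Indeed, sequential exchangeability says that $\mathrm Ef=\mathrm EA_tf$ for all $t$ and all bounded $f(\bar x_t,z)$. Using this at $t$ and $t+1$ gives one direction. The other follows from $f-A_tf=\sum_{s=t}^{T-1}(A_{s+1}-A_s)f$.

## 3 Inference on aggregate treatment effects

### 3.1 An exactly normal statistic

Fix a candidate $\phi$, contrasts $g^{(1)},\dots,g^{(T-1)}$ for the successive periods, and nonrandom disjoint blocks of units. Let $R_i(\phi)$ be $Y_i-M_i\phi$ minus its average over the block containing $i$. This removes the time effects.

Let $R_i^{ts}$ be $R_i(\phi)$ with entries $t$ and $s$ swapped. For each *cell* $(b,t)$, consisting of a block and a period $t<T$, put
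$$x_{bt}(s)=\sum_{i\in b}g^{(t)}(\bar X_{it},R_i^{ts}),\qquad s=t,\dots,T.$$
Number the cells $k=1,\dots,n$, block by block and in time order within blocks. For cell $k=(b,t)$, let $\Delta_k=x_{bt}(t)$. Let $\mu_k$ be the empirical distribution of $x_{bt}(t),\dots,x_{bt}(T)$. It has mean zero because $A_tg^{(t)}=0$. Call its variance $v_k$.

At the true coefficient, $\mu_k$ is the conditional law of $\Delta_k$ given what precedes it. The law of $\sum_k\Delta_k$ is nevertheless unknown, because we cannot tell which doses would have followed a different outcome. The following recursion avoids that question.

Set $r_0=1$ and $r_k=r_{k-1}-v_k$. If $v_k\ge r_{k-1}$, first drop the cell by setting $\Delta_k=v_k=0$ and $\mu_k=\delta_0$. Thus every $r_k$ is positive. Draw $\xi\sim N(0,1)$ independently of the data, set $G_n=\sqrt{r_n}\,\xi$, and compute backward
$$G_{k-1}=\sqrt{r_{k-1}}\ \Phi^{-1}\!\left(\int\Phi\Big(\frac{G_k+\Delta_k-x}{\sqrt{r_k}}\Big)\,\mu_k(dx)\right),\tag{3}$$
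where $\Phi$ is the standard normal distribution function. Our statistic is $G(\phi)=G_0$.

### 3.2 Two screening sets

Two simple sets discard distant values of $\phi$. Fix $\gamma\in(0,1)$.

For the first, form $\lfloor N/2\rfloor$ pairs of units and let a tilde denote a within-pair difference. With $\tilde R_t=\tilde Y_t-\phi'\tilde M_t$, consider the $d=(T-1)(p+1)$ coordinates of
$$\tilde M_t(\tilde R_{t+1}-\tilde R_t),\qquad \tilde R_{t+1}^2-\tilde R_t^2,\qquad t<T.\tag{4}$$
Write $a_{bj}(\phi)$ for coordinate $j$ in pair $b$, and let
$$\mathcal C_1=\Big\{\phi:\ \Big(\sum_b a_{bj}(\phi)\Big)^2\le 2\log(2d/\gamma)\sum_b a_{bj}(\phi)^2\ \text{ for all }j\Big\}.$$

For the second, list as $g_1,g_2,\dots$ all contrasts generated by $f=\cos\{\omega'(\bar x_t,z)\}$ or $f=\sin\{\omega'(\bar x_t,z)\}$, with $t<T$ and $\omega$ rational. Arrange the list, with repetitions if necessary, so that $g_j$ has $|\omega|\le j$. Note that $|g_j|\le2$.

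Put $L=\lceil\log N\rceil$ and form $n_L=\lfloor N/L\rfloor$ groups of size $L$. Let $\bar g_j(\phi)$ be the average of $g_j(X_i,R_i(\phi))$ over these units, with residuals demeaned within groups. Let
$$\mathcal C_2=\big\{\phi:\ \bar g_j(\phi)^2\le 8\log(2L/\gamma)/n_L\ \text{ for all }j\le L\big\}.$$

### 3.3 The confidence interval

Reserve $\lfloor\sqrt N\rfloor$ units as a pilot sample. Divide the others into blocks of size $m=\lceil N^{1/4}\rceil$, leaving out any remainder. Let $\mathbf g=(g_1,\dots,g_L)'$. Let $W_i$ be $M_i$ augmented with dummies for periods $2,\dots,T$.

For each $\phi$, demean the residuals within the pilot. Let $\hat\Omega$, $\hat\Gamma$ and $\hat q$ be the pilot averages of $\mathbf g\mathbf g'$, $(\partial_z\mathbf g)W_i$ and $Q_i$. Define
$$\hat w=\arg\min\big\{w'(\hat\Omega+I/L)w:\ \hat\Gamma'w=(\hat q',0')'\big\},\qquad \hat\sigma^2=\hat w'\hat\Omega\hat w+1/L,$$
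with $\hat w=0$ if the constraint is infeasible. Take $g^{(t)}$ to be the sum of the period-$t$ terms of $\hat w'\mathbf g/(\hat\sigma\sqrt N)$, and compute $G(\phi)$. The same $\xi$ is used for every $\phi$.

Finally, put $\gamma=\alpha/(4N)$, $\alpha'=\alpha-2\gamma$ and $z_a=\Phi^{-1}(1-a)$. Let $\mathrm{CI}$ be the smallest interval containing
$$\big\{\bar Q'\phi:\ \phi\in\mathcal C_1\cap\mathcal C_2,\ |G(\phi)|\le z_{\alpha'/2}\big\}.$$
When $Q_i$ is a constant $q$, the associated *one-sided test* rejects $q'\phi\le\theta_0$ if $G(\phi)>z_{\alpha'}$ for every $\phi\in\mathcal C_1\cap\mathcal C_2$ with $q'\phi\le\theta_0$.

**Theorem 1.** *Under Assumption 1, the following hold for all $N,T\ge2$.*

*(a) $G(\phi_0)$ is exactly $N(0,1)$, for any contrasts that are fixed or are chosen using units outside the blocks.*

*(b) Each of $\mathcal C_1$ and $\mathcal C_2$ contains $\phi_0$ with probability at least $1-\gamma$.*

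*(c) $\mathrm{CI}$ contains $\theta_N$ with probability at least $1-\alpha$, and the one-sided test has level $\alpha$.*

## 4 Asymptotic theory

From now on $T$ is fixed and $N\to\infty$.

**Assumption 2.** Units are i.i.d. with law $P$. The variables $M$ and $Y$ have finite fourth moments, $Q$ has finite variance, and $q=\mathrm EQ\ne0$.

Adding a constant to all $V_t$ does not affect Assumption 1, so we normalize $\mathrm EZ_t=0$. We hold $V_1$ fixed and write $\eta=(\phi',V_2,\dots,V_T)'$.

**Assumption 3.** There is a family of laws $P_\eta$, for $\eta$ near $\eta_0$, with $P_{\eta_0}=P$. Each $P_\eta$ is sequentially exchangeable at $\eta$. The family is differentiable in quadratic mean at $\eta_0$, with score $\dot\ell$.

In the FEC-IID model, such a family is obtained by shifting the outcome densities and keeping the assignment rule fixed. It suffices that $F_U$ has Fisher information $J_U$ for location with $\mathrm E[J_U(1+|M|^2)]<\infty$.

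Let $S$ be the unordered collection $\{Z_1,\dots,Z_T\}$, and put
$$\mathcal G_t=\sigma(\bar X_t,\bar Z_{t-1},S),\qquad \mathcal G_t^+=\sigma(\bar X_t,\bar Z_t,S).$$
On functions of $(\bar X_t,Z)$, the operators $A_t$ and $A_{t+1}$ are the conditional expectations given $\mathcal G_t$ and $\mathcal G_t^+$. Also $\mathcal G_t^+\subset\mathcal G_{t+1}$. Hence the projection onto the closed span $\mathcal H\subset L^2(P)$ of the bounded contrasts is
$$\Pi\zeta=\sum_{t<T}\big(\mathrm E[\zeta\mid\mathcal G_t^+]-\mathrm E[\zeta\mid\mathcal G_t]\big).\tag{5}$$
Define the information matrix $\mathcal I=\mathrm E[(\Pi\dot\ell)(\Pi\dot\ell)']$. When it is nonsingular, put
$$\tilde q=(q',0')',\qquad \psi=\tilde q'\mathcal I^{-1}\Pi\dot\ell,\qquad\sigma^2=\tilde q'\mathcal I^{-1}\tilde q .$$
The next theorem shows that $\sigma^2$ is the efficiency bound.

**Theorem 2.** *Let Assumptions 1–3 hold. Consider a sequence of tests satisfying either of the following conditions.*

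*(a) The rejection probability has limit superior at most $\alpha$ along every sequence of sequentially exchangeable laws with parameter $\eta_0$.*

*(b) The rejection probability tends to $\alpha$ along every sequence of FEC-IID laws with parameter $\eta_0$. Moreover, $P$ is FEC-IID, and for each $t$ the law of $X_t$ given $(U,\bar X_{t-1},\bar Z_{t-1})$ is almost surely equivalent to a kernel that does not depend on $U$.*

*Then, for every $h$, the power at $P_{\eta_0+h/\sqrt N}$ has limit superior at most $\Phi(\sqrt{h'\mathcal Ih}-z_\alpha)$. If $\mathcal I$ is nonsingular and $u>0$, the direction $h=u\mathcal I^{-1}\tilde q/\sigma^2$ has $\tilde q'h=u$, and the bound equals $\Phi(u/\sigma-z_\alpha)$.*

Part (b) shows that, under its overlap condition, asymptotically similar tests gain nothing from assuming i.i.d. rather than exchangeable shocks.

**Assumption 4.** Sequential exchangeability fails at every $\phi\ne\phi_0$, whatever the time effects, and $\mathcal I$ is nonsingular.

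**Theorem 3.** *Let Assumptions 1–4 hold. For every $\epsilon>0$, with probability tending to one, $\mathrm{CI}$ is contained in the interval*
$$\theta_N+\frac1N\sum_{i=1}^N\psi_i\ \pm\ \frac{z_{\alpha/2}\,\sigma+\epsilon}{\sqrt N}.$$
*If $Q_i\equiv q$, then for every $h$ the power of the one-sided test of $q'\phi\le q'\phi_0$ at $P_{\eta_0+h/\sqrt N}$ has limit inferior at least $\Phi(\tilde q'h/\sigma-z_\alpha)$.*

Thus an interval that is valid in every finite sample is asymptotically no longer than the efficient Wald interval.

The GMM rank condition implies Assumption 4. Suppose that $\mathcal Ih=0$, or that sequential exchangeability also holds at $\eta_0+h$. Then $\mathrm E[(W_{t+1}-W_t)h\mid\bar X_t]=0$ for all $t<T$, where $W_t$ is row $t$ of $W$. In the first case this follows from Lemma 3 in the Appendix. The rank condition then forces $h=0$.

We now drop Assumptions 3 and 4. Define
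$$\Sigma=\sum_{t=2}^T\mathrm{Var}(M_t-M_{t-1}),\qquad\kappa=\sum_{t=2}^T\mathrm{Cov}(M_t-M_{t-1},Z_t),$$
$$\mathcal E=\{\phi_0+\delta:\ \delta'\Sigma\delta=2\delta'\kappa\}.$$
The condition $\Sigma\succ0$ says only that no combination of the regressors is absorbed by the two-way effects. The set $\mathcal E$ is then the surface of an ellipsoid through $\phi_0$. It reduces to $\{\phi_0\}$ when $\kappa=0$.

**Theorem 4.** *(a) Let Assumption 1 hold with i.i.d. units, $\mathrm E|M|^4+\mathrm E|Z|^4\le B$ and $\Sigma\succeq I/B$. For each $\epsilon>0$ there is $C=C(B,p,T,\epsilon)$ with the following property. If $N\ge C\log(2/\gamma)$, then with probability at least $1-\epsilon$ every point of $\mathcal C_1$ is within $C\{\log(2/\gamma)/N\}^{1/4}$ of $\mathcal E$.*

*(b) For every $p$ and $T$, and all $\phi$ near zero, there is a Gaussian FEC-IID law $P^\phi$ with coefficient $\phi$ and $\Sigma=(T-1)I$. Its set $\mathcal E$ is the sphere of radius $|\phi|$ about zero. Any confidence set with coverage $1-\alpha$ over these laws contains each point of $\mathcal E$ with $P^\phi$-probability at least $1-\alpha$. Under $P^0$, for small $c$, it contains each point of norm at most $cN^{-1/4}$ with probability at least $1-\alpha-C'c^2$, where $C'$ depends only on $T$.*

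*(c) Suppose units are i.i.d., $M$ and $Y$ have finite fourth moments, and $\Sigma\succ0$. If no $(\phi,V)$ makes the law sequentially exchangeable, then $\mathcal C_1\cap\mathcal C_2$, with $\gamma=\alpha/(4N)$, is empty with probability tending to one.*

## 5 Two examples

Both examples have $M_t=X_t=D_t$ and $q=1$.

**A gain over GMM.** Let the doses be i.i.d. and independent of $Z$. Let the $Z_t$ be i.i.d. with a density that has location score $s$ and finite Fisher information $J_0$, and assume fourth moments. The analyst knows none of this. By (5), the projected score for $\phi$ is
$$\sum_t(D_t-\mathrm ED_t)\Big\{s(Z_t)-\frac1{T-t+1}\sum_{r\ge t}s(Z_r)\Big\}.$$
It is orthogonal to the projected scores for the time effects. Therefore
$$\sigma^{-2}=J_0\,\mathrm{Var}(D_t)\Big(T-\sum_{t=1}^T\frac1t\Big).$$
Optimal GMM with linear moments has $1/\mathrm{Var}(Z_t)$ in place of $J_0$. With Laplace shocks, its variance is twice $\sigma^2$.

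**Irrelevant instruments.** Let $T=3$ and $Z_t=U+\varepsilon_t$, with $U$, $D_1$ and the $\varepsilon_t$ independent standard normal. Let $D_2=D_1+\varepsilon_1$ and $D_3=D_2+2\varepsilon_2$. Dose changes are unpredictable from the Arellano–Bond instruments, so those moment conditions hold at every $\phi$.

Here $\kappa=0$, so $\phi_0$ is identified by Lemma 4(i). By Lemma 3, the moments $Z_3(Z_2-Z_1)$, $Z_2-Z_1$ and $Z_3-Z_2$ have covariances $(1,0,0)$, $(0,1,0)$ and $(0,-1,1)$ with $\dot\ell$. Thus $\mathcal I$ is nonsingular, and Theorem 3 gives an efficient interval of length $O_P(N^{-1/2})$.

## 6 Discussions

First, Assumption 1 is stronger than the mean restriction of Xiao and Wu (2025). It allows heavy tails, discrete shocks and arbitrary differences in shock distributions across units. It excludes unmodeled serial correlation, variances that move with time or dose, and unobserved heterogeneity in the coefficients. Some distributional restriction is to be expected, since even a simple mean admits no useful finite-sample inference without one (Bahadur and Savage, 1956).

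Second, the data can refute the model. Rejecting when $\mathcal C_1\cap\mathcal C_2$ is empty has level $2\gamma$. By Theorem 4(c), this test detects every violation under the moment and variation conditions stated there. It complements the graphical reasoning that Xiao and Wu propose for the SCIA. It examines the functional form and the exogeneity assumption jointly, and passing it does not prove that the fitted coefficient is causal.

Third, the block sizes and the list of contrasts in Section 3 were chosen to make the proof short. We have not studied their numerical performance. Theorem 1(a) allows any blocks and contrasts, so they can be tailored to an application without affecting validity. The efficiency result is pointwise in $P$.

## 7 Conclusion

With independent units, a common parametric response and sequentially exchangeable shocks, exact causal inference does not require knowledge of the assignment rule. In regular, identified short panels it also requires no sacrifice of asymptotic precision. When identification fails, within-unit variation and fourth moments still confine the coefficients to the surface of an ellipsoid.

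## Appendix: Proofs

### A.1 Proof of Theorem 1

(a) Call $(Z_{is})_{i\in b}$ column $s$ of block $b$. At $\phi_0$, the residual columns are these columns demeaned. For cell $k=(b,t)$, let $\mathcal A_k$ be generated by:

- the data of units outside the blocks and of all earlier blocks;
- the histories $(\bar X_{it},\bar Z_{i,t-1})$ for $i\in b$;
- the unordered collection of columns $t,\dots,T$ of block $b$.

Let $\mathcal A_{n+1}$ be generated by all the data. These $\sigma$-fields increase with $k$.

Given the first two items, the vectors $(Z_{it},\dots,Z_{iT})$, $i\in b$, are independent and each is exchangeable. Hence the columns are exchangeable, and given $\mathcal A_k$, column $t$ is a uniform draw from the collection.

The function $g^{(t)}$ is symmetric in $z_{t+1},\dots,z_T$. So $x_{bt}(s)$ is the value at column $s$ of one $\mathcal A_k$-measurable function. It follows that $\mu_k$, $r_k$ and the decision to drop the cell are $\mathcal A_k$-measurable. Also, $\Delta_k$ is $\mathcal A_{k+1}$-measurable and has law $\mu_k$ given $\mathcal A_k$.

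We show by backward induction that $G_k\mid\mathcal A_{k+1}\sim N(0,r_k)$. This holds for $k=n$. If it holds for $k$, then, because $r_k$ is $\mathcal A_k$-measurable,
$$G_k+\Delta_k\mid\mathcal A_k\ \sim\ \mu_k*N(0,r_k).$$
The integral in (3) is the continuous distribution function of this law, evaluated at $G_k+\Delta_k$. It is therefore uniform given $\mathcal A_k$, and $G_{k-1}\mid\mathcal A_k\sim N(0,r_{k-1})$. Since $r_0=1$, part (a) follows.

(b) At $\phi_0$, swapping $Z_t$ and $Z_{t+1}$ in both members of a pair preserves the joint law of the variables in (4) and reverses the signs of the moments. So the $a_{bj}(\phi_0)$ are symmetric and independent over $b$. Condition on their absolute values, as in Efron (1969). Hoeffding's inequality bounds each of the $d$ failure probabilities by $\gamma/d$.

By the argument in (a), the group averages in $\bar g_j(\phi_0)$ have mean zero. They are independent and lie in $[-2,2]$. Hoeffding's inequality bounds each of the $L$ failure probabilities by $\gamma/L$.

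(c) This follows from (a), (b) and a union bound. Q.E.D.

### A.2 Three lemmas

The first lemma is deterministic. It shows that (3) is almost plain addition when the cells are small.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Suppose that, before any dropping, every $\mu_k$ is supported in $[-\epsilon,\epsilon]$, $\sum_kv_k\le1-\rho$, and $|\xi|+|\sum_{j\ge k}\Delta_j|\le B$ for all $k$. Suppose also that $B\ge1$, $\rho>0$ and $C\epsilon B^2\le\rho^3$. Then*
$$\Big|G_0-\sum_k\Delta_k-\sqrt{r_n}\,\xi\Big|\le C\epsilon B^2/\rho^3 .$$

*Proof.* No cell is dropped, and $r_k\ge\rho$. Suppose $|G_k+\Delta_k|\le B+1$. Put $y=(G_k+\Delta_k)/\sqrt{r_k}$, $e=\epsilon/\sqrt\rho$ and $v=v_k/r_k\le e^2$. Then $e(1+|y|)\le3/C$, which is small when $C$ is large.

Within distance $1/(1+|y|)$ of $y$, the density $\Phi'$ is within an absolute factor of $\Phi'(y)$. Since $\mu_k$ has mean zero, Taylor's formula shows that both $\int\Phi(y-x/\sqrt{r_k})\,\mu_k(dx)$ and $\Phi(y/\sqrt{1+v})$ equal
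$$\Phi(y)-\tfrac12vy\,\Phi'(y)+O\{ev(1+|y|)^2\,\Phi'(y)\}.$$
Because $ev(1+|y|)^3\le(3/C)^3$, their normal quantiles lie in that neighborhood of $y$ and differ by $O\{ev(1+|y|)^2\}$. Multiplying by $\sqrt{r_{k-1}}=\sqrt{r_k(1+v)}\le1$ gives
$$|G_{k-1}-G_k-\Delta_k|\le C\epsilon B^2v_k/\rho^3 .$$
These errors sum to at most $C\epsilon B^2/\rho^3\le1$. So the bound $|G_k+\Delta_k|\le B+1$ propagates backward from $k=n$, and the lemma follows. Q.E.D.

**Lemma 3.** *Let Assumptions 1–3 hold. Let $g$ be a finite sum of bounded contrasts, with a bounded continuous derivative in $z$. Then*
$$\mathrm E[g\,\dot\ell']=\mathrm E[(\partial_zg)W],\qquad \mathrm E[\partial_zg]\,\mathbf 1=0 .$$
*The functions $w(\bar X_t)(Z_{t+1}-Z_t)$ with $\mathrm Ew^4<\infty$, and $Z_r(Z_t-Z_s)$ with $r,s,t$ distinct, belong to $\mathcal H$ and also satisfy the first identity.*

*Proof.* Put $g_h=g(X,Z-Wh)$. By Lemma 1, $\int g_h\,dP_{\eta_0+h}=0$. Differentiability in quadratic mean implies differentiability in total variation. With dominated convergence, this gives
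$$0=\mathrm Eg_h+\mathrm E[g\dot\ell']h+o(|h|)=-\mathrm E[(\partial_zg)W]h+\mathrm E[g\dot\ell']h+o(|h|).$$
The second identity follows by differentiating $\mathrm Eg(X,Z+a\mathbf 1)=0$ in $a$.

For the last claim, truncate $w$ and replace each $z_s$ by $\sin(\epsilon z_s)/\epsilon$. The resulting functions are annihilated by $A_t$ and $A_1$ respectively. They are thus sums of bounded contrasts, by the telescoping identity after Lemma 1. Pass to the limit by dominated convergence. Q.E.D.

For the next lemma, let $\lambda_j^L(\phi)=\mathrm E\bar g_j(\phi)$ and $\lambda_j(\phi)=\mathrm Eg_j\big(X,\,Y-M\phi-\mathrm E[Y-M\phi]\big)$.

**Lemma 4.** *Let units be i.i.d., with finite fourth moments of $M$ and $Y$. Fix any reference value $(\phi_0,V)$, define $Z$ by (1), and write $\delta=\phi-\phi_0$.*

*(i) There is a quadratic polynomial $\Psi$ with leading term $\delta'\Sigma\delta$ such that, with probability at least $1-\epsilon$,*
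$$|\Psi(\delta)|\le C\sqrt{\log(2/\gamma)/N}\,(1+|\delta|)^2\quad\text{for all }\phi\in\mathcal C_1 .$$
*Here $C$ depends only on $\epsilon,p,T$ and the fourth moments of $M$ and $Z$. If sequential exchangeability holds at $\phi$, then $\Psi(\delta)=0$. If it holds at $\phi_0$, then $\Psi(\delta)=\delta'\Sigma\delta-2\delta'\kappa$ for all $\delta$.*

*(ii) Fix $j$ and a closed ball. On the ball, $\lambda_j^L\to\lambda_j$ uniformly, together with the gradients. With $\gamma=\alpha/(4N)$, the supremum of $|\lambda_j^L|$ over the points of $\mathcal C_2$ in the ball is $O_P(L/\sqrt N)$.*

*(iii) All $\lambda_j(\phi)$ vanish if and only if sequential exchangeability holds at $\phi$ for some time effects.*

*Proof.* (i) Each moment in (4) is a polynomial in $\delta$, of degree $r=1$ or $2$, with square-integrable coefficients. With probability at least $1-\epsilon$, the sample means of all the coefficients are within $C/\sqrt N$ of their expectations, and their sample second moments are at most $C$. On this event and for $\phi\in\mathcal C_1$, the expectation of each moment is at most $C\sqrt{\log(2/\gamma)/N}(1+|\delta|)^r$ in absolute value. Take
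$$\Psi(\delta)=\tfrac12\sum_{t<T}\mathrm E\big[\tilde R_{t+1}^2-\tilde R_t^2+2\delta'\tilde M_t(\tilde R_{t+1}-\tilde R_t)\big].$$
It obeys the stated bound, and it vanishes when the moments (4) have mean zero.

Substitute $\tilde R_t=\tilde Z_t-\delta'\tilde M_t$. The expression in brackets becomes
$$\tilde Z_{t+1}^2-\tilde Z_t^2-2\delta'(\tilde M_{t+1}-\tilde M_t)\tilde Z_{t+1}+\{\delta'(\tilde M_{t+1}-\tilde M_t)\}^2 .$$
Pair differences have mean zero and double all covariances. Under sequential exchangeability at $\phi_0$, $\mathrm E\tilde Z_{t+1}^2=\mathrm E\tilde Z_t^2$. This proves (i).

(ii) The group means of $Y$ and $M$ converge in $L^2$, and $g_j$ has bounded first and second derivatives. This gives the convergence.

The group averages of $g_j$ are bounded and Lipschitz in $\phi$, with Lipschitz constants bounded in $L^2$ uniformly in $L$. For such a class on a ball, the largest deviation of an average of $n_L$ i.i.d. terms from its mean has expectation $O(n_L^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The bound on $|\bar g_j|$ that defines $\mathcal C_2$ is $O(L/\sqrt N)$, and the claim follows.

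(iii) If all $\lambda_j(\phi)$ vanish, then for the centered residuals each signed measure $f\mapsto\mathrm E(A_{t+1}-A_t)f$ has zero Fourier transform. Lemma 1 then applies. Conversely, sequentially exchangeable residuals have equal means, so centering preserves the property. Q.E.D.

### A.3 Proof of Theorem 2

For bounded $c$ with $\mathrm Ec=0$, let $P_{N,c}=(1+c/\sqrt N)P$. Call $c$ *admissible* if the rejection probability under $P_{N,c}$ has limit superior at most $\alpha$.

We use local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7). Under $P_{N,c}$, the sample log likelihood ratio of $P_{\eta_0+h/\sqrt N}$ to $P_{N,c}$ converges to $N(-\varrho^2/2,\varrho^2)$, where $\varrho=\|h'\dot\ell-c\|_2$. For admissible $c$, the Neyman–Pearson lemma therefore bounds the limiting power by $\Phi(\varrho-z_\alpha)$.

Let $\mathcal K$ be the orthogonal complement of $\mathcal H$ among mean-zero functions. The distance from $h'\dot\ell$ to $\mathcal K$ is $\sqrt{h'\mathcal Ih}$. It thus suffices to show that the closure of the admissible functions contains $\mathcal K$.

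(a) By (5), $\Pi$ preserves boundedness, so bounded functions are dense in $\mathcal K$. For bounded $c\in\mathcal K$, Lemma 1 shows that $P_{N,c}$ is sequentially exchangeable at $\eta_0$. Hence $c$ is admissible.

(b) Let $\mathcal M$ be the set of FEC-IID laws $P'$ at $\eta_0$ with bounded density $dP'/dP$. It is convex, because a mixture label can be added to the type. The nonnegative multiples of the functions $dP'/dP-1$ therefore form a convex cone.

Take $c_1,c_2$ in this cone. The rejection probability under $P_{N,a_1c_1+a_2c_2}$ is a polynomial in $(a_1,a_2)$, and it tends to $\alpha$ for $a_1,a_2\ge0$. By Cauchy–Schwarz, its modulus on $\mathbb C^2$ is at most $\exp(\frac12\mathrm E|a_1c_1+a_2c_2|^2)$. By Montel's theorem and the identity theorem, it tends to $\alpha$ everywhere. So the whole linear span of the cone is admissible.

It remains to show that if $\zeta\in L^2(P)$ has mean zero under every $P'\in\mathcal M$, then $\zeta\in\mathcal H$.

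Fix $t$ and write $H=(U,\bar X_{t-1},\bar Z_{t-1})$. Let $0<\chi\le1$ be a function on $\mathbb R$. Let $c=c(H,X_t)$ satisfy $|c|<1$ and $\mathrm E[c\mid H]=0$. Reweight the joint law of the type and the data in proportion to
$$(1+c)\prod_{s=1}^T\chi(Z_s).$$
This tilts $F_U$ by $\chi$, tilts the period-$t$ assignment kernel by $1+c$, and reweights the types. The resulting observed law is in $\mathcal M$.

The products $\prod_s\chi(Z_s)$ form a multiplicative class that generates $\sigma(S)$. By the monotone class theorem,
$$\mathrm E[\zeta f(S)]=\mathrm E[\zeta\,c\,f(S)]=0\quad\text{for all bounded }f.$$
By (2), $X_t$ is independent of $S$ given $H$. Apply the display to small multiples of $c=c'-\mathrm E[c'\mid H]$, for arbitrary bounded $c'(H,X_t)$. This gives
$$\zeta_t:=\mathrm E[\zeta\mid\mathcal G_t,U]=\mathrm E[\zeta\mid\mathcal G_{t-1}^+,U],\tag{A.1}$$
where $\mathcal G_0^+=\sigma(S)$.

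We show by backward induction that $\zeta_t$ does not involve $U$. The variable $\zeta_T=\zeta$ is $\mathcal G_T$-measurable. Suppose $\zeta_t$ is $\mathcal G_t$-measurable. By (A.1), it is almost everywhere constant in $X_t$ under the assignment kernel. It is then also constant under the equivalent kernel that does not involve $U$. It equals its integral against that kernel, so it is $\mathcal G_{t-1}^+$-measurable.

For $t\ge2$, condition (2) now gives $\zeta_{t-1}=A_{t-1}\zeta_t$. This is $\mathcal G_{t-1}$-measurable, and $\zeta_t-\zeta_{t-1}\in\mathcal H$. Finally, $\zeta_1$ is a function of $S$, so $\zeta_1=\mathrm E[\zeta\mid S]=0$. Hence $\zeta=\sum_{t\ge2}(\zeta_t-\zeta_{t-1})\in\mathcal H$. Q.E.D.

### A.4 Proof of Theorem 3

The symbols $\tilde O$ and $\tilde O_P$ hide fixed powers of $L$. The vector $\mathbf g$ and its first two derivatives are uniformly $\tilde O(1)$. Put
$$\Omega=\mathrm E\mathbf g\mathbf g',\qquad\Gamma=\mathrm E[\mathbf g\dot\ell'],\qquad J=\mathrm E\,\partial_z\mathbf g,$$
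and let $\Gamma_\phi$ be the first $p$ columns of $\Gamma$. By Lemma 3, $\Gamma_\phi=\mathrm E[(\partial_z\mathbf g)M]$, the other columns of $\Gamma$ are columns $2,\dots,T$ of $J$, and $J\mathbf 1=0$.

Trigonometric polynomials with rational frequencies are dense in $L^2$, so the $g_j$ span a dense subspace of $\mathcal H$. Since $\mathcal I$ is nonsingular, some fixed finite set of rows of $\Gamma$ has full column rank.

*Step 1: localization.* We have $\Sigma\succ0$. Otherwise $\delta'M_t-\delta'M_1$ would be nonrandom for some $\delta\ne0$ and all $t$, and sequential exchangeability would also hold at $\phi_0+\delta$. By Lemma 4(i), $\mathcal C_1$ lies in a fixed ball about $\phi_0$ with probability tending to one.

The Jacobian of $(\lambda_j)_{j\le L}$ at $\phi_0$ is $-(\Gamma_\phi-J\,\mathrm EM)$. Because $J\mathbf 1=0$, it maps $\delta$ to $-\Gamma h$ for a vector $h$ with first block $\delta$. It therefore has full column rank for large $L$.

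By Assumption 4, Lemma 4(iii) and compactness, there are $j_0$ and $c>0$ such that $\max_{j\le j_0}|\lambda_j(\phi)|\ge c|\delta|$ on the ball. Since $\lambda_j^L(\phi_0)=0$ and the gradients converge uniformly, the same holds for $\lambda_j^L$ with $c/2$ when $N$ is large. By Lemma 4(ii), with probability tending to one,
$$\mathcal C_1\cap\mathcal C_2\subset\mathcal B_N:=\{\phi:\ |\delta|\le L^2/\sqrt N\}.$$
All bounds below are uniform over $\mathcal B_N$.

*Step 2: the weights.* Let $w$ minimize $w'(\Omega+I/L)w$ subject to $\Gamma'w=\tilde q$, and put $\sigma_L^2=w'\Omega w+1/L$. The constraint gives $w'\Gamma_\phi=q'$ and $w'J=0$.

Any $g\in\mathcal H$ with $\mathrm E[g\dot\ell]=\tilde q$ satisfies $\mathrm E[g\psi]=\sigma^2$. Hence
$$\|g\|_2^2=\sigma^2+\|g-\psi\|_2^2 .$$
We can approximate $\psi$ by a fixed finite combination of the $g_j$, and use the full-rank rows to make it satisfy the constraint exactly. Thus $\limsup w'(\Omega+I/L)w\le\sigma^2$. It follows that
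$$\|w'\mathbf g-\psi\|_2\to0,\qquad\sigma_L\to\sigma,\qquad|w|=\tilde O(1).$$

The pilot errors $\hat\Omega-\Omega$, $\hat\Gamma-\Gamma$ and $\hat q-q$ are $\tilde O_P(N^{-1/4})$. We have $w=\Lambda\Gamma(\Gamma'\Lambda\Gamma)^{-1}\tilde q$ with $\Lambda=(\Omega+I/L)^{-1}$, and every factor and inverse here has norm $\tilde O(1)$. Therefore
$$\hat w/\hat\sigma-w/\sigma_L=\tilde O_P(N^{-1/4}).\tag{A.2}$$

*Step 3: the effect of demeaning.* Let $Z_{(b)}$ and $M_{(b)}$ be block means, so that $R_i(\phi)=Z_i-Z_{(b)}-(M_i-M_{(b)})\delta$. Write $\mathbf g_i=\mathbf g(X_i,Z_i)$ and define $e_b$ by
$$\sum_{i\in b}\mathbf g(X_i,R_i(\phi_0))=\sum_{i\in b}(\mathbf g_i-JZ_i)+e_b .\tag{A.3}$$
Taylor's formula gives
$$e_b=-\sum_{i\in b}(\partial_z\mathbf g_i-J)Z_{(b)}+\tilde O(m|Z_{(b)}|^2).$$
The centered sum of derivatives has $L^4$ norm $\tilde O(\sqrt m)$, and $Z_{(b)}$ has $L^4$ norm $O(m^{-1/2})$. Hence $\|e_b\|_2=\tilde O(1)$.

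Moreover, $\mathrm Ee_b=0$ exactly, because both sums in (A.3) have mean zero. So demeaning creates no bias, and by independence $N^{-1/2}\sum_be_b$ has $L^2$ norm $\tilde O(m^{-1/2})=\tilde O(N^{-1/8})$.

Next, summing over the units in the blocks,
$$\frac1N\sum_i\partial_z\mathbf g(X_i,R_i(\phi_0))(M_i-M_{(b)})=\Gamma_\phi-J\,\mathrm EM+\tilde O_P(N^{-1/8}).$$
This holds because replacing the block means by their expectations costs $\tilde O(m^{-1/2})$ in $L^1$. In the expansion of $N^{-1/2}\sum_i\mathbf g(X_i,R_i(\phi))$, the second-order term in $\delta$ is $\tilde O_P(N^{-1/2})$. Combining these facts with Step 2, and before any cell is dropped,
$$\sigma_L\sum_k\Delta_k=\frac1{\sqrt N}\sum_{i=1}^N\psi_i-\sqrt N\,q'\delta+o_P(1).\tag{A.4}$$

*Step 4: the recursion.* Every cell value is at most $\epsilon=2m|\hat w|_1/(\hat\sigma\sqrt N)=\tilde O_P(N^{-1/4})$ in absolute value. Consider the two seminorms of the array of cell values
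$$\mathsf V=\Big(\sum_kv_k\Big)^{1/2},\qquad\mathsf B=\max_k\Big|\sum_{j\ge k}\Delta_j\Big|.$$

First compute them at $\phi_0$ with the nonrandom coefficients $w/\sigma_L$. The $\Delta_k$ are then martingale differences, so (A.3) gives
$$\mathrm E\mathsf V^2=\mathrm E\Big(\sum_k\Delta_k\Big)^2=1-\frac1{L\sigma_L^2}+\tilde O(N^{-1/8}).$$
The variable $\mathsf V^2$ is a sum of independent nonnegative block terms, each $\tilde O(N^{-1/2})$. Its variance is therefore $\tilde O(N^{-1/2})$. Doob's inequality gives $\mathsf B=O_P(1)$.

If the coefficients are a coordinate vector, (A.3) and Doob's inequality bound $\mathrm E\mathsf V^2$ and $\mathrm E\mathsf B^2$ by $\tilde O(1)$, uniformly over coordinates. By (A.2), using the estimated coefficients thus changes $\mathsf V$ and $\mathsf B$ by $\tilde O_P(N^{-1/4})$.

Moving the residuals from $\phi_0$ to $\phi$ changes each cell value in block $b$ by at most $\tilde O_P(N^{-1})\sum_{i\in b}|M_i|$, with a factor common to all blocks. This changes $\mathsf B$ by $\tilde O_P(1)$ and $\mathsf V$ by $\tilde O_P(\sqrt{m/N})$. For the actual cell values we conclude that
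$$\mathsf V^2=1-\frac1{L\sigma_L^2}+\tilde O_P(N^{-1/8}),\qquad \mathsf B=\tilde O_P(1).$$

With probability tending to one, Lemma 2 applies with $\rho=1/(2L\sigma_L^2)$, and $r_n\to0$ in probability. With (A.4),
$$\sup_{\phi\in\mathcal B_N}\Big|\sigma_LG(\phi)-\frac1{\sqrt N}\sum_{i=1}^N\psi_i+\sqrt N\,q'\delta\Big|=o_P(1).\tag{A.5}$$

*Step 5: conclusion.* On $\mathcal B_N$ we have $\bar Q'\phi-\theta_N=q'\delta+o_P(N^{-1/2})$. Step 1 and (A.5) give the claim about $\mathrm{CI}$.

By contiguity, Step 1 and (A.5) remain valid under $P_{\eta_0+h/\sqrt N}$. By Le Cam's third lemma, $N^{-1/2}\sum_i\psi_i$ then converges to $N(\tilde q'h,\sigma^2)$. Every $\phi\in\mathcal B_N$ with $q'\delta\le0$ satisfies $\sigma_LG(\phi)\ge N^{-1/2}\sum_i\psi_i-o_P(1)$. This gives the power bound. Q.E.D.

### A.5 Proof of Theorem 4

(a) Put $e_N=\sqrt{\log(2/\gamma)/N}$. The vector $\kappa$ is bounded in terms of $B$ and $T$. When $e_N$ is small enough, Lemma 4(i) therefore forces $|\delta|\le C$ on $\mathcal C_1$.

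Write $|x|_\Sigma^2=x'\Sigma x$ and $c=\Sigma^{-1}\kappa$. The same lemma gives
$$\big||\delta-c|_\Sigma-|c|_\Sigma\big|^2\le\big||\delta-c|_\Sigma^2-|c|_\Sigma^2\big|\le Ce_N .$$
The left side is the squared $\Sigma$-distance from $\phi$ to $\mathcal E$. This proves (a).

(b) Let $V_t=0$, $X_t=M_t$, $M_0=0$ and $Z_t=U+\varepsilon_t$, with $U$ and the $\varepsilon_t$ independent standard normal. We define the assignment rule recursively.

Suppose that, given the observations before period $t$, $U$ is normal with mean $\hat u$ and nonrandom variance $b>|\phi|^2$. With a fresh $\zeta_t\sim N(0,I_p)$, set
$$M_t-M_{t-1}=-\phi\,(U-\hat u)/b+(I-\phi\phi'/b)^{1/2}\zeta_t .$$
This rule satisfies (2). Given the observed past, the increment is $N(0,I_p)$ and has covariance $-\phi$ with $U$. Observing it changes the conditional mean of $U$ by $-\phi'(M_t-M_{t-1})$ and lowers the conditional variance to $b_t=b-|\phi|^2$.

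The prediction error $\nu_t$ of $Z_t$ is then $N(0,1+b_t)$. Observing it changes the conditional mean by $b_t\nu_t/(1+b_t)$ and lowers the variance to $b_t/(1+b_t)$. Hence
$$b_1=1-|\phi|^2,\qquad b_{t+1}=\frac{b_t}{1+b_t}-|\phi|^2,\qquad Y_t=\nu_t+\sum_{s<t}\frac{b_s}{1+b_s}\,\nu_s .$$
At $\phi=0$ we have $b_t=1/t$, so all $b_t$ are positive for small $\phi$.

Each increment of $M$ and each $\nu_t$ has a conditional law that does not depend on the past, so they are all independent. Thus $M$ is a standard Gaussian random walk independent of $Y$. The vector $Y$ is centered normal, with a nonsingular covariance matrix that is a smooth function of $|\phi|^2$.

We have $\Sigma=(T-1)I$ and $\kappa=-(T-1)\phi$, so $\mathcal E$ is the stated sphere. The observed law depends only on $|\phi|$, which gives the first coverage claim.

The Kullback–Leibler divergence between $P^\phi$ and $P^0$ is $O(|\phi|^4)$ per unit. By Pinsker's inequality, the total variation distance between the samples is at most $C'\sqrt N|\phi|^2$. This gives the second claim.

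(c) By Lemma 4(i), $\mathcal C_1$ lies in a fixed ball with probability tending to one. By Lemma 4(iii) and compactness, $\max_{j\le j_0}|\lambda_j|$ is bounded away from zero on that ball for some $j_0$. By Lemma 4(ii), $\mathcal C_2$ misses the ball with probability tending to one. Q.E.D.
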